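# Cross-device verification over a public channel reveals the verified state

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two parties who compare quantum states by local operations and classical communication (LOCC) might hope to do so without learning or disclosing them. We show that, up to polynomial factors, they cannot. If an LOCC protocol with any number of rounds verifies a class of $n$-qubit states from $k$ copies per party, then an eavesdropper who reads the messages of $O(k^2n^2)$ runs can reconstruct the state. This bound is optimal and does not depend on the size of the class. Moreover, every LOCC protocol that estimates a bounded quantity can be replaced, at polynomial cost in copies, by one in which each party just publishes a short description of its own state. These results ignore running time. For the Bell sampling protocol of Denzler, Varona, Guaita and Carrasco, we also give a classical polynomial-time attack. It works for every real pure state whose distinct squared Pauli expectation values are separated by inverse-polynomial gaps, which includes their highly entangled, highly doped family.

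## I. Introduction

Cross-device verification asks whether two distant machines, connected only by a classical channel, prepare the same state [2]. For arbitrary $n$-qubit states this takes exponentially many copies [3]. For states that can be learned efficiently it is easy, since the parties can exchange descriptions.

Denzler, Varona, Guaita and Carrasco [1] asked whether anything lies beyond this "learn and share" strategy. They showed that a Bell sampling protocol called rDIPE, based on Ref. [4], is efficient on the family CW of real Clifford rotations of the $W$ state. Learning methods for matrix product states and for lightly doped states both fail on this family. They proposed the protocol as a step towards confidential verification, in which the messages certify that two states agree but do not suffice to reconstruct them.

In this work we answer the information-theoretic form of their question for all LOCC protocols. The messages of any verification protocol, collected over polynomially many runs, form a classical description of the state (Theorem 1). A class can therefore be verified from polynomially many copies exactly when it can be learned from polynomially many copies. Beyond verification, "learn and share" simulates every LOCC protocol for every bounded estimation task (Theorem 2).

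This leaves the possibility that the description is hard to decode. For rDIPE on CW it is not. A classical eavesdropper, who holds no copy of the state and influences no measurement, recovers the state in polynomial time (Theorem 3). The same holds for real Clifford rotations of any signed uniform superposition of polynomially many basis states.

The closest earlier results are lower bounds on message length for equality testing. They cover classical messages [5], and quantum messages measured by one-way or restricted two-way LOCC [6]. They limit the size of a verifiable class, whereas we bound the number of runs after which the public messages give the state away, with no restriction on the interaction. Eavesdroppers are known to be able to impersonate parties who hold secrets of bounded size [7]. Here the secret is the description of a state, which may be exponentially long.

Our method of conditioning on other copies comes from de Finetti theorems [8], which were recently extended to unrestricted LOCC [9]. Those theorems approximate an extendible state by a separable one. Our inputs are separable from the start, and what we need is to decorrelate them using public data alone. On the computational side, states of polynomial stabilizer extent, including CW, can now be learned in polynomial time from *copies* [12, 13]. We use the classical algorithm of Ref. [12] as a subroutine. It leaves an unknown $n$-bit shift, and finding that shift without access to the state is the new step.

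Our results have two limitations. The decoders in Theorems 1 and 2 need not be time-efficient. Theorem 3 requires a discrete Pauli spectrum, and we do not know whether a passive polynomial-time attack exists for sparse states with arbitrary real amplitudes.

## II. LOCC protocols and their transcripts

A protocol consists of finitely many steps. In each, one party applies a quantum instrument, chosen according to the earlier messages, to its finite-dimensional laboratory, and announces one of finitely many outcomes. The list $\Pi$ of messages is the *transcript*. At the end Bob produces an output in $[0,1]$, which he may keep private.

We put no bound on the number of rounds, the message length or the local memory. Private and public coins are allowed, but the parties share no entanglement or secret key. We write $v(\alpha,\beta)$ for the mean output on input $\alpha\otimes\beta$. It extends to a bilinear function. Entropies are in nats, and $\|\cdot\|_{\rm tr}$ is the Schatten 1-norm.

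**Definition 1.** Let $\mathcal C$ be a set of $n$-qubit states. A protocol *$(k,\epsilon,\delta)$-verifies* $\mathcal C$ if, on input $\rho^{\otimes k}\otimes\sigma^{\otimes k}$ with $\rho,\sigma\in\mathcal C$, Bob accepts with probability at least $1-\delta$ when $\rho=\sigma$, and with probability at most $\delta$ when $\|\rho-\sigma\|_{\rm tr}>\epsilon$.

For pure states, estimating $\operatorname{tr}(\rho\sigma)$ to accuracy $\epsilon^2/8$ gives such a protocol, so our results apply to distributed inner product estimation.

The main tool is the following inequality, proved in Appendix A. It bounds the correlations that a protocol can detect, with no loss in the number of rounds.

**Lemma 1.** *Run a protocol on the systems $AB$ of a state $\omega_{ABC}$, and let $\tau$ be the final joint state of the transcript and Bob's laboratory. Let $\tau'$ be the corresponding state for the input $\omega_A\otimes\omega_B$. Then*

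$$D(\tau\|\tau')\le I(A:B|C)_\omega+I(\Pi:C). \tag{1}$$

We will take $C$ to consist of additional copies of Alice's input, which exist only in the analysis. Many such copies make the first term small. Conditioning on many earlier transcripts then makes the second term small.

To make this precise, let $X$ be a random variable with finite range, and run a protocol repeatedly. Write $W_s$ for the first $s$ transcripts. In run $s+1$ the parties receive fresh states $\alpha_X$ and $\beta_{X,W_s}$, each on at most $m$ qubits.

**Proposition 1.** *For every integer $t\ge1$ there is an $s$ with $0\le s<t^2$ such that*

$$\big|\mathbb E\,v(\alpha_X,\beta_{X,W_s})-\mathbb E\,v(\alpha_{X'},\beta_{X,W_s})\big|\le\sqrt{m/t}, \tag{2}$$

*where, conditionally on $W_s$, the variable $X'$ is an independent copy of $X$.*

*Proof.* Fix $s$. For each value $w$ of $W_s$, consider the state

$$\omega^w_{ABC_1\cdots C_t}=\mathbb E\big[\alpha_X\otimes\beta_{X,w}\otimes\alpha_X^{\otimes t}\,\big|\,W_s=w\big].$$

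The two terms in (2) are the mean outputs on $\omega^w_{AB}$ and on $\omega^w_A\otimes\omega^w_B$, averaged over $w$. Let $d_s$ be the average over $w$ of the left side of (1). Apply Lemma 1 with $C=C_{\le j}:=C_1\cdots C_j$ and average over $j=0,\dots,t-1$. This gives

$$d_s\le\frac1t\sum_{j=0}^{t-1}I(A:B|C_{\le j}W_s)+I(\Pi^{(s+1)}:C_{\le t}|W_s),$$

where $\Pi^{(s+1)}$ is the transcript of run $s+1$.

The registers $A$ and $C_{j+1}$ are exchangeable. By the chain rule, the sum over $j$ therefore equals $I(C_{\le t}:B|W_s)$, which is at most $I(X:B|W_s)\le m$. The last term, summed over $s<t^2$, gives $I(W_{t^2}:C_{\le t})$. This is at most $tm$ because $W_{t^2}$ is classical.

Hence $d_s\le 2m/t$ for some $s$. By the inequalities of Pinsker and Jensen, the left side of (2) is at most $\sqrt{d_s/2}$. ∎

## III. Every protocol reveals the state

We now turn to our first main result. The eavesdropper, Eve, knows the class and the protocol, and sees only transcripts.

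**Theorem 1.** *Suppose that a protocol $(k,\epsilon,\delta)$-verifies a class $\mathcal C$ of $n$-qubit states, pure or mixed. Let $\eta>0$ and $R=\lceil kn/\eta^2\rceil^2$. There is a randomized map from $R$ transcripts to states $\hat\rho\in\mathcal C$ with the following property. For every $\rho\in\mathcal C$, if the transcripts come from independent runs in which both parties hold $\rho$, then*

$$\mathbb P\{\|\hat\rho-\rho\|_{\rm tr}>2\epsilon\}\le2\delta+2\eta .$$

*Proof.* First let $\mathcal C=\{\rho_x\}$ be finite, and let $X$ have any prior distribution. Apply Proposition 1 with $\alpha_x=\beta_{x,w}=\rho_x^{\otimes k}$ and $t=\lceil kn/\eta^2\rceil$, taking the output to be $1$ on acceptance and $0$ otherwise. Eve samples $X'$ from the posterior given $W_s$ and outputs $\rho_{X'}$.

By (2), the protocol accepts the pair $(\rho_{X'},\rho_X)$ with probability at least $1-\delta-\eta$. By Definition 1, this probability is at most $\delta+\mathbb P\{\|\rho_{X'}-\rho_X\|_{\rm tr}\le\epsilon\}$. So Eve's error exceeds $\epsilon$ with probability at most $2\delta+\eta$.

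This holds for every prior, and there are finitely many deterministic decoders. The minimax theorem gives one randomized decoder that meets this bound for every $\rho\in\mathcal C$.

For infinite $\mathcal C$, use the decoder of a finite $\xi$-net in $\mathcal C$, with $\xi=\min\{\epsilon,\eta/(kR)\}$. Replacing all $2kR$ copies of $\rho$ by the nearest net point changes every probability by at most $kR\xi\le\eta$. ∎

A single party can play both roles. Thus, for $\delta\le1/10$, **a class that can be verified from $k$ copies can be learned from $O(k^3n^2)$ copies.** Conversely, two parties who learn their states to accuracy $\epsilon/4$ can verify by comparing estimates. The two sample complexities are polynomial in $n$ and $1/\epsilon$ for exactly the same classes.

The number of runs in Theorem 1 cannot be reduced. The example below adapts the classical row-and-column test for equality [5].

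**Proposition 2.** *For all $k,r\ge1$ there is a class of real pure states on $n=r+\lceil\log_2(2rk^2)\rceil$ qubits, with an $(O(k),1/4,1/10)$-verification protocol, for which reconstruction to accuracy $1/2$ with probability $1/2$ requires $\Omega(k^2r^2)$ transcripts. For $k\le2^{n/4}$ this is $\Omega(k^2n^2)$.*

*Proof.* Take a binary code of length $k^2r^2$, relative distance at least $1/4$ and constant rate. View a codeword $x$ as $k^2$ matrices $x_u$ of size $r\times r$, and set

$$|\psi_x\rangle\propto\sum_{u,i}|u,0,i\rangle|\text{row }i\text{ of }x_u\rangle+\sum_{u,j}|u,1,j\rangle|\text{column }j\text{ of }x_u\rangle .$$

Distinct codewords differ in at least a quarter of the rows and a quarter of the columns. Their states therefore have inner product at most $3/4$, and are more than $1$ apart in trace norm.

Each party measures $k$ copies in the computational basis and announces the first register of each. By the birthday bound, with constant probability Alice holds a row and Bob a column of the same matrix. For the first such pair, the position $(u,i,j)$ where they cross is uniformly distributed. Alice announces her entry at that position, and Bob rejects if his differs. A constant number of repetitions verifies the class.

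The announced labels are independent of $x$, so a run carries $O(1)$ bits of information about a uniformly random codeword. An estimate of accuracy $1/2$ identifies $x$, and Fano's inequality gives the bound. ∎

## IV. Universality of "learn and share"

Next, we drop both the verification task and the promise that the inputs belong to a class.

**Theorem 2.** *Consider any LOCC protocol that uses $k$ copies of each of two $n$-qubit states $\rho,\sigma$ and has output in $[0,1]$. For every $\epsilon\in(0,1)$ there is a protocol without interaction or shared randomness in which each party measures ${\rm poly}(k,n,1/\epsilon)$ copies of its own state and publishes $O(k^3n^3/\epsilon^4)$ bits. For all $\rho,\sigma$, with probability at least $0.99$, these two messages determine the mean output of the original protocol to within $\epsilon$.*

*Proof.* We obtain accuracy $10\epsilon$, which suffices. Put $m=kn$, and define the seminorm $\|\Gamma\|_v=\max_\beta|v(\Gamma,\beta)|$, where $\beta$ ranges over all $m$-qubit states. Let $\mathcal N=\{\alpha_x\}$ be a maximal set of $m$-qubit states at pairwise distances greater than $\epsilon$ in this seminorm. It is finite by compactness, and every state is within $\epsilon$ of it. We claim that

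$$\log|\mathcal N|=O(m^3/\epsilon^4). \tag{3}$$

Give Bob one more input qubit, which tells him whether to replace his output $o$ by $1-o$. For traceless $\Gamma$ he can then attain $\|\Gamma\|_v$ without the absolute value. Let $X$ be uniform on $\mathcal N$. Define the runs inductively, by setting $\bar\alpha_w=\mathbb E[\alpha_X|W_s=w]$ and choosing $\beta_{x,w}$ so that

$$v(\alpha_x-\bar\alpha_w,\beta_{x,w})=\|\alpha_x-\bar\alpha_w\|_v .$$

Proposition 1 with $t=\lceil16(m+1)/\epsilon^2\rceil$ gives an $s<t^2$ with $\mathbb E\|\alpha_X-\bar\alpha_{W_s}\|_v\le\epsilon/4$. With probability at least $1/2$, the state $\alpha_X$ is then the unique point of $\mathcal N$ within $\epsilon/2$ of $\bar\alpha_{W_s}$. Fano's inequality gives $I(X:W_s)\ge\frac12\ln|\mathcal N|-\ln2$. On the other hand, each transcript is the outcome of a measurement on $2m+1$ qubits. Holevo's bound and the chain rule give $I(X:W_s)\le(2m+1)t^2$. This proves (3).

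It remains for Alice to locate her state $\alpha=\rho^{\otimes k}$ in $\mathcal N$. For each pair of points of $\mathcal N$, fix a state $\beta$ that attains their distance. Each function $v(\cdot,\beta)$ is the acceptance probability of a two-outcome measurement. Shadow tomography [15] estimates $M$ such probabilities of an $m$-qubit state to accuracy $\epsilon$, with any fixed confidence, from ${\rm poly}(\log M,m,1/\epsilon)$ copies. Here $M\le|\mathcal N|^2$, so the cost is polynomial by (3).

Alice publishes the index of any $\hat\alpha\in\mathcal N$ that matches all the estimates to within $2\epsilon$. A point $\alpha^*\in\mathcal N$ within $\epsilon$ of $\alpha$ has this property. The measurement chosen for the pair $\hat\alpha,\alpha^*$ shows that $\|\hat\alpha-\alpha^*\|_v\le4\epsilon$, and so $\|\hat\alpha-\alpha\|_v\le5\epsilon$.

We may assume that Bob announces a bit whose mean is his output. The same argument then applies with the roles exchanged, and gives him a description $\hat\beta$ of $\sigma^{\otimes k}$. By the triangle inequality, $v(\hat\alpha,\hat\beta)$ is within $10\epsilon$ of $v(\rho^{\otimes k},\sigma^{\otimes k})$. ∎

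## V. A polynomial-time attack on rDIPE

We label Hermitian Pauli strings $P_a$ by $a=(x,b)\in\mathbb F_2^{2n}$, with $P_a\propto X^xZ^b$. For a pure state $\rho=|\psi\rangle\langle\psi|$, let

$$f(a)=\langle P_a\rangle_\rho^2,\qquad p(a)=f(a)/2^n .$$

In rDIPE, both parties announce strings obtained by Bell sampling. One party, say Alice, then announces an estimate of her expectation value for each string, based on $N_2$ shots. If her state is real and pure, her strings are independent samples from $p$ [1]. Eve will use only these strings and the signs of the corresponding estimates, so Bob's state is irrelevant.

**Definition 2.** A pure state is *$\gamma$-discrete* if any two distinct numbers in $\{0\}\cup\{f(a):a\in\mathbb F_2^{2n}\}$ differ by at least $\gamma$.

For example, let $|\psi\rangle=Q^{-1/2}\,C\sum_zm_z|z\rangle$, with $C$ a real Clifford unitary, integers $m_z$, and $Q=\sum_zm_z^2$. Every Pauli expectation value is a multiple of $1/Q$, so the state is $Q^{-2}$-discrete. This covers CW, where $Q=n$. It also covers the Dicke states with constantly many excitations, and the signed uniform superpositions over arbitrary sets of polynomial size, which Ref. [1] proposes as generalizations.

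**Theorem 3.** *Let $|\psi\rangle$ be an unknown $\gamma$-discrete state. There is a randomized classical algorithm that takes $N={\rm poly}(n,1/\gamma,1/\epsilon,\log(1/\delta))$ independent pairs $(a,\operatorname{sign}\langle P_a\rangle_\rho)$ with $a\sim p$, and runs in time ${\rm poly}(N)$. With probability at least $1-\delta$, it outputs a Clifford circuit $C$ and the list of nonzero amplitudes of a unit vector $|\hat\phi\rangle$ such that*

$$|\langle\hat\phi|C|\psi\rangle|^2\ge1-\epsilon .$$

By Hoeffding's inequality, each announced sign is wrong with probability at most ${\rm e}^{-\gamma N_2/2}$. For CW, the analysis of Ref. [1] uses $N_2=\Omega(n^4)$, which makes this probability ${\rm e}^{-\Omega(n^2)}$. Polynomially many runs therefore supply the input of Theorem 3.

The strings alone reveal a basis in which the state is sparse. We prove the following in Appendix B.

**Lemma 2.** *Let $0<\xi\le\gamma/8$. Using ${\rm poly}(n,1/\xi)$ time and samples from $p$, one can find, with probability at least $0.6$:*

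1. *a function $\tilde f$, computable in time ${\rm poly}(n,1/\xi)$, with $|\tilde f(a)-f(a)|\le\xi$ for all $a$;*
2. *a Clifford circuit $C$ and the set $D=S+S$, where $S\subseteq\mathbb F_2^n$ is the support of $C|\psi\rangle$, such that $|D|\le{\rm poly}(1/\gamma)$.*

The strings cannot reveal $S$ itself, since translating $S$ leaves $p$ unchanged. The missing shift is contained in the signs. These may be only weakly correlated with any single parity, so treating them as noisy linear equations leads to a problem resembling learning parity with noise. We show that on a level set of $f$ they satisfy exact linear relations.

*Proof of Theorem 3.* Apply Lemma 2, with an inverse-polynomial $\xi$ to be fixed in Step 4. Conjugate all strings by $C$ and adjust their signs, so that from now on $\rho$ is supported on $S$. Since $\xi\le\gamma/8$, Eve can decide whether $f(a)=f(a')$ for any two strings.

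*Step 1: a dense level set.* Let $\mu(z)=\langle z|\rho|z\rangle$ and

$$g(b)=\langle Z^b\rangle_\rho=\sum_{z\in S}\mu(z)(-1)^{b\cdot z}.$$

By the uncertainty principle [20], a nonzero function on $\mathbb F_2^n$ with at most $|S|$ nonzero Fourier coefficients is nonzero on at least a fraction $1/|S|$ of the points. We have $|S|\le|D|$, and $|g|$ takes at most $1/\gamma$ nonzero values. So there is a $\theta\ge\sqrt\gamma$ for which

$$Y=\{b:|g(b)|=\theta\}\quad\text{satisfies}\quad|Y|/2^n\ge\gamma/|D| .$$

A sample has the form $(0,b)$ with $b\in Y$ with probability at least $\gamma^2/|D|$, and such a $b$ is uniform on $Y$. Given one such sample, Eve can test membership in $Y$. She does not know which level is dense, so she carries out Steps 2 and 3 for each of the at most $1/\gamma$ levels that she observes.

*Step 2: predicting signs.* For $b\in Y$ write $g(b)=\theta(-1)^{y(b)}$, and define

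$$\Phi(b)=\Big(1,\ \big((-1)^{b\cdot d}\big)_{d\in D},\ b\Big)\in\mathbb Z\times\mathbb Z^D\times\mathbb F_2^n .$$

We claim that, for $b,b_1,b_2,\ldots\in Y$ and integers $\lambda_i$,

$$\Phi(b)=\sum_i\lambda_i\Phi(b_i)\quad\Longrightarrow\quad y(b)=\sum_i\lambda_i\,y(b_i)\pmod 2. \tag{4}$$

To see this, fix any $z_0\in S$. Since $S\subseteq z_0+D$,

$$e(b):=\frac12-\frac{(-1)^{b\cdot z_0}g(b)}{2\theta}=\frac12-\frac1{2\theta}\sum_{d\in D}\mu(z_0+d)(-1)^{b\cdot d}$$

is a real linear function of the first two components of $\Phi(b)$. The hypothesis of (4) therefore gives $e(b)=\sum_i\lambda_ie(b_i)$. On $Y$, the function $e$ takes values in $\{0,1\}$ and equals $y(b)+b\cdot z_0$ modulo 2. The third component gives $b\cdot z_0=\sum_i\lambda_i\,b_i\cdot z_0$ modulo 2. Subtracting proves (4).

Let $G_j$ be the group generated by $\Phi(b_1),\dots,\Phi(b_j)$, where $b_1,b_2,\dots$ are Eve's samples from $Y$. Integer linear systems can be solved in polynomial time [17], and equations modulo 2 are included by adding integer unknowns. So Eve can test whether $\Phi(b)\in G_j$ and, if it is, compute $y(b)$ from (4).

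We bound the number of strict inclusions $G_j\subsetneq G_{j+1}$ as in the learning of integer lattices [16]. Put $q=|D|+1$, and let $\Lambda_j$ be the projection of $G_j$ to $\mathbb Z^q$. At a strict inclusion, one of three things happens:

- The rank of $\Lambda_j$ grows. This happens at most $q$ times, and multiplies its covolume by at most $\sqrt q$.
- The lattice $\Lambda_j$ grows at the same rank. This divides its covolume by at least 2.
- The lattice is unchanged, and the kernel of the projection grows. This happens at most $n$ times.

The covolume starts at 1 and is never smaller than 1. Hence there are at most $\ell=\lceil q+q\log_2q+n\rceil$ strict inclusions.

Let $u_j$ be the fraction of points $b\in Y$ with $\Phi(b)\notin G_j$. This sequence is nonincreasing, and $\sum_j\mathbb E\,u_j$ is the expected number of strict inclusions. Thus $\mathbb E\,u_M\le\ell/M$. Taking $M=200\ell$, with probability at least $0.99$ Eve can compute $y$ on at least half of $Y$.

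*Step 3: finding the support.* Define $\tilde g(b)=(-1)^{y(b)}$ if $b\in Y$ and $\Phi(b)\in G_M$, and $\tilde g(b)=0$ otherwise. Eve can evaluate $\tilde g$ at any point she chooses. For uniform $b$,

$$\sum_{z\in S}\mu(z)\,\mathbb E_b\big[\tilde g(b)(-1)^{b\cdot z}\big]=\mathbb E_b[\tilde g(b)g(b)]\ge\kappa:=\frac{\gamma^{3/2}}{2|D|}.$$

Since $\mu$ is a probability distribution, the Fourier coefficient of $\tilde g$ at some $z\in S$ is at least $\kappa$.

Given query access to a function $\mathbb F_2^n\to[-1,1]$, the Goldreich–Levin algorithm [18] outputs, in time ${\rm poly}(n,1/\kappa)$ and with probability $0.99$, a list containing every frequency whose coefficient has modulus at least $\kappa$. Let $\mathcal L$ be the union of these lists over all levels. Then $S'=\mathcal L+D$ contains $S$. Its size is bounded by a polynomial in $n$ and $1/\gamma$ that does not depend on $\xi$.

*Step 4: finding the amplitudes.* The Pauli expansion of $\rho$ can be written as

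$$\rho=\mathbb E_{a\sim p}\big[P_a/\langle P_a\rangle_\rho\big]. \tag{5}$$

The matrix entries of each term are bounded by $\gamma^{-1/2}$. Eve approximates $\langle P_a\rangle_\rho$ by its known sign times $\tilde f(a)^{1/2}$. With $\xi$ a sufficiently small inverse polynomial and polynomially many fresh samples, Hoeffding's inequality gives every entry indexed by $S'\times S'$ to accuracy $\epsilon/(4|S'|)$, with probability $0.99$. The resulting Hermitian matrix is within $\epsilon/4$ of $\rho$ in operator norm. Its top eigenvector $|\hat\phi\rangle$ therefore satisfies $\langle\hat\phi|\rho|\hat\phi\rangle\ge1-\epsilon/2$.

The whole procedure succeeds with probability at least $1/2$. Eve repeats it $O(\log(2/\delta))$ times, abandoning any attempt that exceeds its time bound. Each candidate is sparse in a known Clifford frame, so she can compute its Pauli expectation values. Using (5) and fresh samples, she estimates each candidate's fidelity to within $\epsilon/4$ and returns the best. ∎

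## VI. Conclusions

Measured in copies, LOCC verification is polynomially equivalent to learning, and "learn and share" is universal for bounded two-party estimation. A single run can disclose very little, as Proposition 2 shows, but $O(k^2n^2)$ runs always disclose the state. Confidentiality under repeated use must therefore rest on something further, such as a shared key, a quantum channel or computational hardness. For rDIPE on discrete states, the unencrypted transcript offers no such hardness.

The main question left open is whether Theorem 3 extends to every input on which rDIPE is efficient. Relation (4) needs exact level sets, because its integer coefficients can be large enough to amplify inverse-polynomial errors.

## Appendix A: Proof of Lemma 1

The proof combines a quantum version of the information bound for interactive independence testing in Ref. [11] with the monotonicity argument for squashed entanglement [10].

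By inserting empty messages, we may assume that the parties alternate for a fixed number of steps. Let $M_i$ be the $i$th message, let $\Pi_i=(M_1,\dots,M_i)$, and let $A_i,B_i$ be the laboratories after step $i$. Write $P$ and $Q$ for the laws of the transcript on the inputs $\omega_{AB}$ and $\omega_A\otimes\omega_B$.

Given $\Pi_i=\pi$, the laboratories are in some state $\omega^\pi$ in the first experiment. In the second they are in a product state $\alpha^\pi\otimes\beta^\pi$. All relative entropies below are finite, since the support of $\omega_{AB}$ lies in that of $\omega_A\otimes\omega_B$. All mutual informations refer to the first experiment. Define

$$
\begin{aligned}
F_i&=D(P_{\Pi_i}\|Q_{\Pi_i})+\mathbb E_{\pi\sim P_{\Pi_i}}D(\omega^\pi_A\|\alpha^\pi)+\mathbb E_{\pi\sim P_{\Pi_i}}D(\omega^\pi_B\|\beta^\pi),\\
H_i&=I(A_i:B_i|C\,\Pi_i).
\end{aligned}
$$

Then $F_0=0$ and $H_0=I(A:B|C)_\omega$.

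Suppose that Alice acts in step $i$. The first two terms of $F_i$ add up to the relative entropy between the two joint states of the transcript and her laboratory. Her step applies the same channel to both states, so this sum does not increase.

For the third term, fix an earlier transcript $\pi$. Her message $M$ does not change $\beta^\pi$, and the states $\omega_B^{\pi M}$ average to $\omega_B^\pi$. Therefore

$$\mathbb E_M\,D(\omega_B^{\pi M}\|\beta^\pi)=D(\omega_B^\pi\|\beta^\pi)+I(M_i:B_i|\Pi_{i-1}=\pi).$$

It follows that

$$
\begin{aligned}
F_i-F_{i-1}&\le I(M_i:B_i|\Pi_{i-1})\le I(M_i:B_iC|\Pi_{i-1})\\
&=I(M_i:C|\Pi_{i-1})+I(M_i:B_i|C\,\Pi_{i-1}).
\end{aligned}
$$

Data processing on Alice's side and the chain rule give

$$H_{i-1}\ge I(M_iA_i:B_i|C\,\Pi_{i-1})=I(M_i:B_i|C\,\Pi_{i-1})+H_i .$$

Combining the last two displays,

$$F_i+H_i\le F_{i-1}+H_{i-1}+I(M_i:C|\Pi_{i-1}).$$

By symmetry, the same holds when Bob acts.

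Later steps do not alter the joint state of $\Pi_i$ and $C$, so the terms $I(M_i:C|\Pi_{i-1})$ sum to $I(\Pi:C)$. At the final step, $H_i\ge0$ by strong subadditivity. Also $F_i\ge D(\tau\|\tau')$ at that step, because $D(\tau\|\tau')$ is the sum of the first and third terms of $F_i$. This proves (1). ∎

## Appendix B: Recovering the Clifford frame

Here we prove Lemma 2. We use the following algorithmic form of the polynomial Freiman–Ruzsa theorem [14].

**Theorem 4** (Arunachalam, Dutt, Grewal and Gupte [12]). *Let $K\ge2$, and let $\mathcal A\subseteq\mathbb F_2^d$ be a nonempty set with $|\mathcal A+\mathcal A|\le K|\mathcal A|$. Given uniform samples from $\mathcal A$ and a membership oracle for it, a randomized algorithm running in time ${\rm poly}(d,K)$ outputs, with probability at least $2/3$, a subspace $V$ with $|V|\le|\mathcal A|$ such that $K^{O(1)}$ translates of $V$ cover $\mathcal A$.*

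Let $\mathcal A$ be the support of $f$. Since $\sum_af(a)=2^n$, we have $|\mathcal A|\le2^n/\gamma$. Write $[a,c]$ for the symplectic form, so that $P_cP_aP_c=(-1)^{[a,c]}P_a$, and write $\perp$ for the symplectic complement.

*Small doubling.* Completeness of the Pauli basis gives, for all operators $O$ and $O'$,

$$\sum_a(-1)^{[a,c]}\operatorname{tr}(OP_a)\operatorname{tr}(O'P_a)=2^n\operatorname{tr}(OP_cO'P_c).$$

Take $O=\rho$ and $O'=P_s\rho$. The function $h_s(a)=\langle\psi|P_a|\psi\rangle\langle\psi|P_aP_s|\psi\rangle$ then satisfies

$$\sum_a(-1)^{[a,c]}h_s(a)=2^nh_s(c). \tag{6}$$

Its support is $\mathcal A\cap(\mathcal A+s)$. If this set is nonempty, evaluating (6) at a maximizer of $|h_s|$ shows that it has at least $2^n$ elements. Every element of $\mathcal A+\mathcal A$ thus has at least $2^n$ representations as a sum, and

$$|\mathcal A+\mathcal A|\le|\mathcal A|^2/2^n\le|\mathcal A|/\gamma .$$

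*Simulating the oracles.* The case $s=0$ of (6) is the known identity $f(c)=\mathbb E_{a\sim p}(-1)^{[a,c]}$ [19]. Let $\tilde f$ be the corresponding empirical mean over $O(n/\xi^2)$ samples. By Hoeffding's inequality and a union bound, it is within $\xi$ of $f$ at all $4^n$ points with probability $0.99$. This proves item 1, and gives an exact membership test for $\mathcal A$.

Accepting a fresh sample $a$ with probability $\min\{1,\gamma/\tilde f(a)\}$ succeeds with probability $\Omega(\gamma)$. The accepted sample is within total variation distance $O(\xi/\gamma)$ of uniform on $\mathcal A$. We decrease $\xi$, if necessary, so that the total error over all samples used by Theorem 4 with $K=2/\gamma$ is at most $0.01$. We obtain a subspace $V$ with $|V|\le2^n/\gamma$, such that $T={\rm poly}(1/\gamma)$ translates of $V$ cover $\mathcal A$.

*Passing to commuting strings.* This step follows the tolerant testing of stabilizer states [21]. For independent $a,a'\sim p$,

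$$\frac1T\le\mathbb P\{a+a'\in V\}=\mathbb E_{c\in V^\perp}f(c)^2\le\mathbb E_{c\in V^\perp}f(c).$$

Let $V^\perp$ have dimension $r+2u$, where $r$ is the dimension of its radical. By symplectic Gram–Schmidt, a Clifford unitary maps all its strings onto $r+u$ qubits. Squared Pauli expectation values on these qubits sum to at most $2^{r+u}$. The last average is therefore at most $2^{-u}$, and so $2^u\le T$.

Compute an isotropic subspace $J\subseteq V^\perp$ of dimension $r+u$, and extend it to an isotropic subspace $L$ of dimension $n$. Both $V$ and $L$ lie in $J^\perp$, which has size $2^u|V|\le2^nT/\gamma$. Hence $T^2/\gamma$ cosets of $L$ cover $\mathcal A$. Compute a Clifford circuit $C$ that maps $L$ to the strings $Z^b$.

*The difference set.* Let $|\phi\rangle=C|\psi\rangle$ have support $S$. The function

$$b\mapsto\langle\phi|X^xZ^b|\phi\rangle=\sum_z\overline{\phi_{z+x}}\,\phi_z\,(-1)^{b\cdot z}$$

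is not identically zero exactly when $x\in D=S+S$. Each such $x$ labels a coset of $L$ that meets $\mathcal A$, so $|S|\le|D|\le T^2/\gamma$.

For $x\in D$, this function has at least $2^n/|S|$ nonzero values by the uncertainty principle, each of squared modulus at least $\gamma$. In the new frame, a sample therefore has first component $x$ with probability at least $\gamma/|S|$. Polynomially many fresh samples reveal all of $D$ with probability $0.99$, and no sample has its first component outside $D$.

The total success probability is at least $2/3-0.03>0.6$. ∎
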